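# Universal Shadows of Strongly Rayleigh Measures with Application to Spectral Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every strongly Rayleigh measure can be made homogeneous by adding an exchangeable "shadow". We determine all shadows that work in this generality, and show that on a ground set of minimal size the exchangeable one is the only one. It follows that the spectral decomposition of determinantal point processes has no strongly Rayleigh analogue, for any non-constant spectrum.

## 1 Introduction

Many results on strongly Rayleigh (SR) measures are proved first for *homogeneous* measures, whose samples have a fixed size. The general case follows by adding auxiliary elements that absorb the fluctuations in size. Li, Jegelka and Sra [11] call these elements a shadow, and obtain their add-delete-swap sampler by projecting an exchange chain from the enlarged ground set.

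Formally, a *homogenization* of an SR measure $\pi$ on $2^V$ is the law of a homogeneous SR random set $S\cup B\subseteq V\sqcup W$ with $S\sim\pi$. We call the law of $B$ a *shadow* of $\pi$. Two constructions are in common use.

**Symmetric homogenization.** Given $S$, choose $B$ uniformly among the subsets of $W$ of the required size. This works for every SR measure [3], and is the choice made in [11]. The shadow is exchangeable and sees only $|S|$.

**Determinantal point processes.** A determinantal point process (DPP) has many other shadows, by the dilation used in [12]. Let $\lambda_1,\dots,\lambda_d$ be the eigenvalues of its kernel in $(0,1)$, with orthonormal eigenvectors $q_a$. Take any kernel on $W$ whose eigenvalues in $(0,1)$ are the $1-\lambda_a$, with orthonormal eigenvectors $q'_a$. The vectors $\sqrt{\lambda_a}\,q_a\oplus\sqrt{1-\lambda_a}\,q'_a$, together with the two eigenspaces for the eigenvalue $1$, define an elementary DPP with the given marginals.

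When the second kernel is diagonal, the shadow consists of independent coins. Tossing them and then sampling $S$ given $B$ is the spectral algorithm of [8].

Is the symmetric shadow merely convenient, or is it forced? In particular, does every SR measure have a shadow of independent coins, and in that sense a spectral decomposition?

**Contributions.** For every possible law of $|S|$, we characterize the shadows that serve all SR measures with that law. We construct one measure that has no other shadow, however many auxiliary elements are allowed. With the minimal number of auxiliary elements, its only shadow is the exchangeable one. Section 3 deduces that spectral decompositions fail to exist, even after perturbing this measure or adding an independent SR component.

## 2 Shadows of Strongly Rayleigh Distributions

A polynomial is *stable* if it has no zero with all arguments in the open upper half-plane. A measure $\pi$ is SR if $p_\pi(z)=\sum_S\pi(S)z^S$ is stable, where $z^S=\prod_{\ell\in S}z_\ell$. We write $e_j$ for the elementary symmetric polynomials.

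**Spectra.** If $\pi$ is SR, then $p_\pi(t\mathbf 1)$ is real-rooted. So $|S|$ is distributed as a constant plus independent Bernoulli variables with means $\lambda_1,\dots,\lambda_d\in(0,1)$. We call $\lambda$ the *spectrum* of $\pi$. For a DPP it consists of the eigenvalues above; see [1] for more on this analogy.

A shadow $\nu$ of $\pi$ must have spectrum $1-\lambda$, and hence $|W|\ge d$. For any SR measure $\nu$ with this spectrum, let $b$ be the largest size of a sample, and let $\nu_j$ be $\nu$ conditioned on $|B|=b-j$. The *binomial reweighting* of $\nu$ is
$$\hat\nu=2^{-d}\sum_{j=0}^d\binom dj\nu_j .$$

**Existing results.** Some stable polynomials have no definite determinantal representation, even after taking powers [5], and some have Rayleigh differences that are not sums of squares [9]. These results do not describe the possible shadows.

The closest work concerns *amalgamation*, the problem of finding a common extension of two real zero polynomials. Sawall and Schweighofer [15] solve it in three special cases and give a counterexample with six shared variables. Kummer and Sawall [10] give one with two. Each counterexample is a particular pair, obstructed by a (poly)matroid. In our setting only a univariate polynomial is shared, and we determine every partner of a single measure.

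**Tools.** We use the following facts.

1. Identifying variables, fixing them at real values, positive affine substitutions and limits all preserve stability or give zero. Polarization, which replaces $z^k$ by $e_k(z_1,\dots,z_\kappa)/\binom\kappa k$, preserves stability [2, Theorem 1.6, Lemma 1.7, Proposition 2.4].
2. If $\pi$ is SR, then $t^{\deg p_\pi}p_\pi(z/t)$ is stable [3, Theorem 4.2]. The nonzero coefficients of a real homogeneous stable polynomial have one sign [6].
3. If $\sum_{j=0}^d g_j(z)t^{d-j}$ and $\sum_{j=0}^d\binom dj t^jf_j(w)$ are stable, then $\sum_jg_j(z)f_j(w)$ is stable or zero. This is [2, Theorem 1.1] for the operator $t^{d-j}\mapsto f_j$.
4. Let $P$ be a real form with $P(v)\ne0$, such that $s\mapsto P(x+sv)$ is real-rooted for every real $x$. The component $\mathcal C$ of $v$ in $\{P\neq0\}$ is an open convex cone, and $P(x+iv')\ne0$ for all real $x$ and $v'\in\mathcal C$ [7].

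### 2.1 A measure with only universal shadows

**Theorem 1.** *For every $d\ge1$ and $\lambda\in(0,1)^d$ there is an SR measure $\pi_\lambda$ with spectrum $\lambda$, on $(4d^2+3)(2d^2+d)$ elements, with the following property. For an SR measure $\nu$ with spectrum $1-\lambda$ on any finite set $W$, these statements are equivalent:*

*(i) $\nu$ is a shadow of every SR measure with spectrum $\lambda$;*

*(ii) $\nu$ is a shadow of $\pi_\lambda$;*

*(iii) $\hat\nu$ is SR.*

*If $|W|=d$, they hold if and only if $\nu$ is exchangeable.*

The coupling is constrained as well. The ground set of $\pi_\lambda$ consists of $4d^2+3$ blocks $V_\ell$, and $\pi_\lambda$ is invariant under permutations within blocks.

**Theorem 2.** *Let $S\cup B$ be any SR random set, homogeneous or not, with $S\sim\pi_\lambda$. Given $|S|$, the set $B$ is independent of $(|S\cap V_\ell|)_\ell$. In particular, symmetric homogenization is the only homogenization of $\pi_\lambda$ with $|W|=d$ that is invariant under permutations within blocks.*

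The proof starts from an obstacle: the entries of a Hermitian matrix are bounded in terms of its eigenvalues, and for DPPs such bounded polynomials supply the extra shadows. We build a family of Hermitian matrices whose characteristic polynomial is polynomial in the parameters, but for which every polynomial bounded in this way is a function of the eigenvalues. The family is patched from two incompatible frames. This idea is borrowed from the constructions of nontrivial bundles with compact structure group over the real affine plane [13, 14], although we use no result from that theory.

*Proof of Theorems 1 and 2.* We construct the matrices, then the measure, and then determine its homogenizations.

**The matrices.** For a $d\times d$ Hermitian matrix $X$, put
$$u_X=(I+iX)(I-iX)^{-1},\qquad \delta_X=\det(I+X^2)=|\det(I-iX)|^2 .$$
The matrix $u_X$ is unitary. By Cramer's rule, $\delta_Xu_XZu_X^*$ and $\delta_Xu_X^*Zu_X$ are polynomial in $(X,Z)$. For a quadruple $y=(X,Y,A,A')$ of Hermitian matrices, viewed as a point of $\mathbb R^{4d^2}$, define
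$$M(y)=\delta_X\,u_Y^*Au_Y+\delta_Y\,u_X^*A'u_X .$$
Let $m=2d+1$, and let $|y|$ be the Frobenius norm. Since $\delta_X,\delta_Y\le(1+|y|^2)^d$, we have
$$\|M(y)\|<2(1+|y|^2)^{m/2}.\tag{2.1}$$
Write $\det(\theta I+M(y))=\sum_jF_j(y)\theta^{d-j}$, and let $r=r(\theta,y)$ list the eigenvalues of $\theta I+M(y)$.

**Claim 1.** *Each $F_j$ is a polynomial of degree at most $jm$. If the absolute value of a real polynomial $D(\theta,y)$ is bounded by a function of the multiset $r$, then $D=\Psi(r)$ for a symmetric polynomial $\Psi$.*

Set $L=\theta I+M(y)$ and
$$Z=u_YLu_Y^*=\theta I+\delta_XA+\delta_Yu_Y(u_X^*A'u_X)u_Y^* .\tag{2.2}$$
The only denominator on the right is $\delta_X$, so $\delta_X^jF_j$ is a polynomial. By symmetry, so is $\delta_Y^jF_j$. The polynomials $\delta_X$ and $\delta_Y$ involve disjoint variables and are therefore coprime. Hence $F_j$ is a polynomial, and (2.1) bounds its degree.

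Now fix $X$. Equation (2.2) expresses $A$ as a polynomial in $(Z,\theta,Y,A')$, and these can be chosen freely. For fixed $Z$, the function $D$ is thus a bounded polynomial in $(\theta,Y,A')$, and so is constant. Therefore $D=\phi_X(u_YLu_Y^*)$ for a polynomial $\phi_X$. Symmetrically, $D=\phi'_Y(u_XLu_X^*)$. For fixed $X,Y$ the matrix $L$ takes every Hermitian value, so
$$\phi_X(u_YLu_Y^*)=\phi'_Y(u_XLu_X^*)\qquad\text{for all }X,Y,L.$$

Taking $X=Y=0$ gives $\phi_0=\phi'_0=:\phi$. Taking just one of them to be zero gives $\phi_X(L)=\phi(u_XLu_X^*)$ and $\phi'_Y(L)=\phi(u_YLu_Y^*)$. Consequently
$$\phi\big(uvL(uv)^*\big)=\phi\big(vuL(vu)^*\big)$$
for $u=u_X$ and $v=u_Y$. These matrices are dense in $U(d)$, so the identity holds for all unitary $u,v$.

Thus $\phi$ is invariant under conjugation by commutators. Commutators generate $SU(d)$, and scalars act trivially, so $\phi$ is unitarily invariant. It follows that $D=\phi(L)=\phi(\operatorname{diag}r)$, which proves Claim 1.

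**The measure.** Let $n=4d^2+3$ and $\kappa=dm$. Use coordinates $x=(\sigma,s,y_0,y)$ on $\mathbb R^n$, and let $\mathbf e$ and $v$ be the unit vectors of $\sigma$ and $s$. With $T_m$ the Chebyshev polynomial and $\rho^2=y_0^2+|y|^2$, put
$$R=2\rho^mT_m(s/\rho),\qquad H=\partial R/\partial s,\qquad \theta=R+\sigma H .$$
Only even powers of $\rho$ occur, so $R$ and $\theta$ are forms of degree $m$. By Claim 1,
$$P(x)=\sum_{j=0}^d\theta^{d-j}\,y_0^{jm}F_j(y/y_0)$$
is a form of degree $\kappa$. Write $P(x+t\mathbf e)=\sum_jP_j(x)t^{d-j}$, so that $P_j$ has degree $\kappa-d+j$. On the hyperplane $y_0=1$,
$$P(x+t\mathbf e)=\prod_{a=1}^d(tH+r_a),\qquad P_j=H^{d-j}e_j(r).\tag{2.3}$$

**Claim 2.** *Fact 4 applies to $P$ and $v$, and $\mathbf e\in\overline{\mathcal C}$. With $\tau_a=\lambda_a/(1-\lambda_a)$, some $\bar x\in\mathcal C$ satisfies $P(\bar x+t\mathbf e)=c\prod_a(t+\tau_a)$ with $c>0$.*

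For $y_0\ne0$, view $P$ as a polynomial in $s$. It equals $\prod_a(f_a+\sigma f_a')$, where $f_a=R+c_a$ and the $c_a$ are the eigenvalues of $y_0^mM(y/y_0)$. By (2.1), $|c_a|<2\rho^m$. Since $T_m$ takes each value in $(-1,1)$ at $m$ real points, $f_a$ is real-rooted. So is $f_a+\sigma f'_a$, because $f'_a/f_a$ is non-real off the real axis. The coefficient of $s^\kappa$ in $P$ is a positive constant, so real-rootedness extends to $y_0=0$ by continuity.

At $(y_0,y)=0$ we have $P=(2^ms^{m-1}(s+m\sigma))^d$. This is positive for $s>0$ and $\sigma\ge0$, which shows $\mathbf e\in\overline{\mathcal C}$.

Define $x^*$ by $y_0=1$, $y=(0,0,\operatorname{diag}\tau,0)$, any $s>\rho$, and $\sigma=-R/H$. Here $R,H>0$ and $\theta=0$. Increase $\sigma$ to $0$, and then increase $s$ to infinity. Along this path $\theta\ge0$, so $P=\prod_a(\theta+\tau_a)>0$. The path eventually lies in $\mathcal C$, and hence $x^*\in\mathcal C$. By (2.3) and homogeneity, $\bar x=H(x^*)x^*$ has the required property. This proves Claim 2.

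Since $\mathcal C$ is an open cone, it contains a basis $v_1,\dots,v_n$ of $\mathbb R^n$ with sum $\bar x$. Define
$$g(z,t)=\frac{P(z_1v_1+\dots+z_nv_n+t\mathbf e)}{P(\bar x+\mathbf e)}=\sum_{j=0}^dg_j(z)t^{d-j}.$$
By Fact 4 and $\mathcal C+\overline{\mathcal C}\subseteq\mathcal C$, this form is stable. It satisfies $g(\mathbf 1,t)=\prod_a((1-\lambda_a)t+\lambda_a)$, and its coefficients are nonnegative by Fact 2.

Polarize each variable $z_\ell$ of $g(z,1)$ into a block $V_\ell$ of $\kappa$ variables. The result is the generating polynomial of an SR measure on $n\kappa$ elements, and this is $\pi_\lambda$. Its spectrum is $\lambda$, and $g_j$ records the block counts on the event $|S|=\kappa-d+j$.

**The homogenizations.** Two further claims identify their coefficients.

**Claim 3.** *If $f(w)=\sum_Bf_Bw^B$ is multi-affine, and stable or zero, then $|f_B|\le|f(i\mathbf 1)|$ for all $B$.*

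Write $f=f_0+w_1f_1$. Both $f_0$ and $f_1$ are stable or zero, by Fact 1. Set the other variables to $i$. Stability in $w_1$ gives $\operatorname{Im}(f_0\bar f_1)\ge0$, so $|f_0+if_1|^2\ge|f_0|^2+|f_1|^2$. Claim 3 follows by induction on the number of variables.

**Claim 4.** *Let $0\le j\le d$. A real form $Q$ of degree $\kappa-d+j$ with $|Q(x)|\le|P(x+i\mathbf e)|$ on $\mathbb R^n$ is a multiple of $P_j$.*

By scaling, $|Q(x)|\le\alpha^{j-d}|P(x+i\alpha\mathbf e)|$ for every $\alpha>0$. Restrict to $y_0=1$ and $H\ne0$, and take $\alpha=\eta/|H|$. By (2.3),
$$\left|\frac{Q}{H^{d-j}}\right|\le\eta^{j-d}\prod_{a=1}^d(\eta^2+r_a^2)^{1/2}\qquad\text{for all }\eta>0.\tag{2.4}$$
Substitute $\sigma=(\theta-R)/H$, and regard $(\theta,s,y)$ as the free variables. Then $D=Q/H^{d-j}$ has the form $\widetilde Q/H^k$ with $\widetilde Q$ a polynomial. The right side of (2.4) does not involve $s$.

For each $y$, the polynomial $H$ has $m-1$ distinct real roots in $s$. If $k\ge1$, then (2.4) forces $\widetilde Q$ to vanish at all of them. The leading coefficient of $H$ in $s$ is constant, so division with remainder shows that $H$ divides $\widetilde Q$. Repeating this, we find that $D$ is a polynomial. It is bounded in $s$, and hence independent of $s$.

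Claim 1 now gives $D=\Psi(r)$ with $\Psi$ symmetric. Every $r\in\mathbb R^d$ occurs, so $\Psi$ obeys the bound (2.4) everywhere. Taking $\eta=1$ shows that $\Psi$ is multi-affine. Taking $\eta=|r|$ gives $|\Psi(r)|\le2^{d/2}|r|^j$ for $r\neq0$, so $\Psi$ is homogeneous of degree $j$. Therefore $\Psi$ is a multiple of $e_j$. By (2.3), $Q$ is a multiple of $P_j$ on $y_0=1$, and thus everywhere. This proves Claim 4.

Now take any homogenization of $\pi_\lambda$, with shadow $\nu$. In its generating polynomial, set all variables of $V_\ell$ equal to $z_\ell$. This gives a stable polynomial
$$G(z,w)=\sum_BG_B(z)w^B,\qquad G(z,t\mathbf 1)=t^{b-d}g(z,t).$$
Only sets with $|B|=b-j$, $0\le j\le d$, contribute, and $G_B$ is then a form of degree $\kappa-d+j$. For real $z$, Claim 3 gives $|G_B(z)|\le|g(z,i)|$. Since the $v_\ell$ form a basis, Claim 4 shows that $G_B$ is a multiple of $g_j$. Evaluating at $z=\mathbf 1$ identifies the multiples:
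$$G(z,w)=\sum_{j=0}^dg_j(z)\,p_{\nu_j}(w).\tag{2.5}$$

*(ii) implies (iii).* Take a point with $y_0=1$, $y=0$ and $\theta=H\neq0$. By (2.3), it corresponds to a real vector $z^0$ with
$$g_j(z^0)=c'\binom dj\quad\text{for all }j,\qquad c'\ne0.\tag{2.6}$$
By (2.5), $G(z^0,\cdot)$ is a nonzero multiple of $p_{\hat\nu}$, which is therefore stable.

*(iii) implies (i).* By Fact 2, $\sum_j\binom djt^jp_{\nu_j}(w)$ is stable. Let $\pi$ be SR with spectrum $\lambda$, and write its homogenized generating polynomial as $\sum_jh_j(z)t^{d-j}$. By Facts 2 and 3, $\sum_jh_j(z)p_{\nu_j}(w)$ is stable. This polynomial generates the homogeneous coupling of $\pi$ and $\nu$ in which $S$ and $B$ are independent given $|S|$.

That (i) implies (ii) is immediate.

Suppose next that $|W|=d$ and (iii) holds. Then $f(w)=2^dp_{\hat\nu}(w-\mathbf 1)$ is stable, with $f(t\mathbf 1)=t^d$. Claim 3, applied to $f(\alpha w)$, gives $|f_B|\le\alpha^{d-|B|}$ for every $\alpha>0$. Hence $f=w^W$. So $\hat\nu$ is uniform on $2^W$, and $\nu$ is exchangeable. Conversely, if $\nu$ is exchangeable, then $\hat\nu$ is uniform and hence SR. Theorem 1 is proved.

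For homogeneous couplings, (2.5) is the conditional independence in Theorem 2. For any other SR coupling, apply (2.5) to its symmetric homogenization. Finally, invariance within blocks makes $S$ uniform given $B$ and the block counts. Then $B$ is independent of $S$ given $|S|$. If the coupling is homogeneous and $|W|=d$, then $B$ is also uniform given its size, by Theorem 1. ∎

**Remarks.** In terms of polynomials, the only stable form that is multi-affine in $w_1,\dots,w_d$ and reduces to $g(z,t)$ at $w=t\mathbf 1$ is the polarization of $g$ in $t$. Thus the lift provided by the Grace–Walsh–Szegő theorem can be the only stable lift, in every degree.

Theorem 1 assumes no symmetry of the coupling. The uniqueness statement in Theorem 2 does: we have not excluded correlations between $B$ and the choice of elements inside a block.

## 3 Application to Spectral Sampling

Say that an SR measure has a *spectral decomposition* if one of its shadows is a product measure. Every DPP has one. The joint law must be SR for this notion to have content, since otherwise any coins with the right sum could be used.

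If all $\lambda_a$ are equal, the exchangeable shadow on $d$ elements is a product measure. Every SR measure with such a spectrum therefore has a spectral decomposition. No other spectrum has this property.

**Corollary 3.** *Suppose that the $\lambda_a$ are not all equal.*

*(a) Neither $\pi_\lambda$ nor any sufficiently close SR measure on its ground set has a spectral decomposition. These include measures of full support.*

*(b) For every SR measure $\pi'$, the product $\pi_\lambda\otimes\pi'$ has no spectral decomposition.*

*(c) The law of $V\setminus S$, placed on a copy of $V$, is not a shadow of $\pi_\lambda$. For a DPP it always is one.*

*Proof.* (a) Delete the deterministic coordinates of a product shadow of $\pi_\lambda$. There remain $d$ coins with means $1-\lambda_a$. They are not exchangeable, contradicting Theorem 1.

On a ground set of size $N$, a product shadow has at most $N$ non-deterministic coordinates, so we may take $|W|=N$. By Fact 1, the homogeneous SR measures on $V\sqcup W$ with a product marginal on $W$ form a compact set. Hence the measures with a spectral decomposition form a closed set, which misses $\pi_\lambda$.

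To obtain full support, flip each coordinate independently with a small probability $\varepsilon>0$. Up to a nonvanishing factor, this substitutes $(\varepsilon+(1-\varepsilon)z)/(1-\varepsilon+\varepsilon z)$ for each variable $z$. For $\varepsilon<1/2$ that map preserves the upper half-plane, so the result is SR.

(b) Let $(S,S',B)$ be a homogenization whose shadow has generating polynomial proportional to $\prod_\beta(w_\beta+\gamma_\beta)$, with $\gamma_\beta>0$. The law of $S'\cup B$ is a shadow of $\pi_\lambda$. By Theorem 1 and its proof, we can replace $S$ by a set $J\subseteq\{1,\dots,d\}$ of independent coins with means $\lambda_a$. The triple $(J,S',B)$ is homogeneous SR, and $J$ is independent of $(S',B)$ given $|J|$. Since $|S|$ was independent of $S'$, so is $J$.

Let $f(\zeta,z',w)$ be the generating polynomial of this triple. For an element $\ell\notin W$ and $\beta\in W$, put
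$$c_{\ell\beta}(t)=-\partial_\ell\partial_\beta\log f\,\big|_{(\mathbf 1,\mathbf 1,t\mathbf 1)} .$$
This rational function has only real poles. It is nonnegative on the real line, because a multi-affine real stable polynomial satisfies $\partial_\ell f\,\partial_\beta f\ge f\,\partial_\ell\partial_\beta f$ at all real points [4].

By homogeneity, $f(\zeta,\mathbf 1,t\mathbf 1)$ is $\prod_a(\tau_a\zeta_a+t)$ times a polynomial in $t$. Likewise, $f(\alpha\mathbf 1,\alpha\mathbf 1,w)$ is $\prod_\beta(w_\beta+\gamma_\beta\alpha)$ times a monomial in $\alpha$. Differentiating gives
$$\sum_\beta c_{a\beta}(t)=\frac{\tau_a}{(t+\tau_a)^2},\qquad \sum_\ell c_{\ell\beta}(t)=\frac{\gamma_\beta}{(t+\gamma_\beta)^2}.$$
By the first identity, $(t+\tau_a)^2c_{a\beta}(t)$ is bounded on $\mathbb R$. Having no non-real poles, it is constant. By the second, this constant can be positive only if $\gamma_\beta=\tau_a$.

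Now let $\psi_\beta(k)=\Pr(\beta\in B\mid |J|=k)$. This is non-increasing in $k$, by negative correlation after conditioning on all coins but one. Moreover,
$$c_{a\beta}(1)=\lambda_a(1-\lambda_a)\,\mathbb E\big[\psi_\beta(|J\setminus\{a\}|)-\psi_\beta(|J\setminus\{a\}|+1)\big].$$
So $c_{a\beta}(1)>0$ exactly when $\psi_\beta$ is non-constant, a condition that does not involve $a$. By the first identity, some $\beta$ satisfies it. Then $\tau_a=\gamma_\beta$ for every $a$, a contradiction.

(c) Complementation preserves the SR property. If the law of $V\setminus S$ were a shadow, Theorem 1 and Fact 2 would make
$$\sum_j\binom dj\frac{g_j(z)}{g_j(\mathbf 1)}\,t^{d-j}$$
stable. Put $E_j=e_j(\tau)/\binom dj$, and evaluate at the point $z^0$ of (2.6). Then $\sum_j\binom djE_j^{-1}t^{d-j}$ is real-rooted. Newton's inequality gives $E_1^2\le E_2$, which forces all $\tau_a$ to be equal. For a DPP with kernel $K$, the complement has kernel $I-K$, and the dilation in Section 1 applies. ∎

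Applied to the powers of a single $\pi_\lambda$, part (b) gives SR measures on $N\to\infty$ elements with $\operatorname{Var}|S|=\Theta(N)$ and no spectral decomposition.

## References

[1] K. Alishahi and M. Barzegar. Paving property for real stable polynomials and strongly Rayleigh processes. arXiv:2006.13923.

[2] J. Borcea and P. Brändén. The Lee–Yang and Pólya–Schur programs. I. Linear operators preserving stability. *Invent. Math.* 177, 2009.

[3] J. Borcea, P. Brändén and T. M. Liggett. Negative dependence and the geometry of polynomials. *J. Amer. Math. Soc.* 22, 2009.

[4] P. Brändén. Polynomials with the half-plane property and matroid theory. *Adv. Math.* 216, 2007.

[5] P. Brändén. Obstructions to determinantal representability. *Adv. Math.* 226, 2011.

[6] Y.-B. Choe, J. G. Oxley, A. D. Sokal and D. G. Wagner. Homogeneous multivariate polynomials with the half-plane property. *Adv. Appl. Math.* 32, 2004.

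[7] L. Gårding. An inequality for hyperbolic polynomials. *J. Math. Mech.* 8, 1959.

[8] J. B. Hough, M. Krishnapur, Y. Peres and B. Virág. Determinantal processes and independence. *Probab. Surveys* 3, 2006.

[9] M. Kummer, D. Plaumann and C. Vinzant. Hyperbolic polynomials, interlacers, and sums of squares. *Math. Program.* 153, 2015.

[10] M. Kummer and D. Sawall. Three results related to the half-plane property of matroids. arXiv:2402.01272.

[11] C. Li, S. Jegelka and S. Sra. Fast sampling for strongly Rayleigh measures with application to determinantal point processes. arXiv:1607.03559.

[12] R. Lyons. Determinantal probability measures. *Publ. Math. IHÉS* 98, 2003.

[13] M. Ojanguren and R. Sridharan. Cancellation of Azumaya algebras. *J. Algebra* 18, 1971.

[14] M. S. Raghunathan. Principal bundles on affine space and bundles on the projective line. *Math. Ann.* 285, 1989.

[15] D. Sawall and M. Schweighofer. Amalgamation of real zero polynomials. *Indag. Math.* 35, 2024.
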